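# The exact gain from estimated conditional visibilities and population level information in finely classified surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a population total from a weighted Poisson sample in which the conditional visibility is an unknown function of a cell variable. The population level information may consist of cell-specific rates and any number of linear restrictions on the cell sizes. Known visibilities reduce the within-cell design effect $D$ of the weights to one. We determine how much of this reduction survives when the visibilities are unknown and the cells are small.

Consider any law with bounded variables under which the weights and study variables are independent within cells. There the best possible factor is an explicit function $\Phi(\lambda,D,h)$ of the expected sample size $\lambda$ of the cell and its leverage $h$ in the restrictions. This gives the exact finite sample bound for unbiased estimators. Under uniform boundedness conditions, with $\lambda$ bounded away from zero and infinity, it also gives the local asymptotic minimax risk over all estimators as the number of cells grows. New weights, given by a one-dimensional integral, are exactly unbiased for any working values and attain the bound when these values are correct.

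For large $\lambda$ and $D$, we show that $\Phi\sim 1+De^{-\lambda}+(1-h)D/\lambda$. Removing the design effect thus takes many more than $D$ observations per cell if nothing is known about the cell sizes, but only a little more than $\log D$ if they are known.

## 1. Introduction

Unequal sampling weights remove selection bias, usually at a cost in variance. An analyst who cannot see the design variables has two ways of reducing this cost. One is to bring in population level information from a census or a register. The other is to replace each weight by its conditional mean given the observed variables (Pfeffermann and Sverchkov, 1999; Beaumont, 2008).

Chaudhuri, Handcock and Rendall (2022), henceforth CHR, combine the two in an empirical likelihood. Their estimator uses the *conditional visibility* $\nu=E[\pi\mid V]$, where $\pi$ is the inclusion probability and $V$ holds the observed variables. They point out that $\nu$ will often depend on only some of these variables. In their application it is fitted on age, race and subsample indicators. Their limit theorem (Theorem 6.2) treats $\nu$ as known and keeps the number of constraints fixed.

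The assumption that visibility depends only on a cell of a cross-classification becomes more credible as the classification becomes finer. A finer classification also admits more census information. It leaves, however, only a few observations from which to estimate each visibility. In this paper we find how far the gain described by CHR extends in this direction, for any estimator.

Several lines of earlier work are related. Morikawa, Terada and Kim (2025) derive semiparametric efficiency bounds under informative Poisson sampling with random weights. Chiba and Morikawa (2026) treat non-informative complex designs. Hirshberg and Wager (2021) efficiently estimate linear functionals of a regression function lying in a Donsker class. In these theories, estimating the nuisance function costs nothing beyond the classical bound, which is no longer true with small cells.

Robins and Ritov (1997) showed that weights are indispensable when covariates are very fine. Ma et al. (2022), Mou, Wainwright and Bartlett (2022) and Zeng et al. (2024) bound the risk in related problems with rich covariates. Those bounds involve unspecified constant factors, whereas the gain from smoothing is itself a constant factor. Fuller (1966) and Doss, Hartley and Somayajulu (1979) correct post-stratification for empty cells by using the known probabilities that cells are empty. Here these probabilities are unknown.

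We show that the within-cell design effect $D$ can be reduced to

$$
\Phi(\lambda,D,h)=\frac{D^2}{\lambda}\,E\!\left[\frac{W^2}{W+B}\right] \tag{1}
$$

and no further, under the conditions of Theorems 4.2 and 5.1. Here $B$ is Poisson with mean $\lambda(1-1/D)$, and $W$ is $1-h$ times an independent Poisson variable, with $EW=\lambda/D$. We set $W=\lambda/D$ when $h=1$, and $0/0=0$. For $h=0$ the optimal weights are the familiar cell averages. To our knowledge, the bound and weights for $h>0$ are new, as is the lower bound over all estimators.

The proof for unbiased estimators uses the projection criterion of Barankin (1949) and Stein (1950). To remove unbiasedness, we average a derivative of the bias, as Hodges and Lehmann (1951) did, over random cell parameters. Random parameters are used for related bounds by Zhang (2005) and Polyanskiy and Wu (2019). An additional difficulty here is that the restrictions may tie all the cells together.

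Section 2 specifies the model. Section 3 constructs the weights, and Section 4 gives the finite sample bound. Section 5 extends the bound to all estimators and examines two special cases. The proofs are in the Appendix.

## 2. Model and Design Specification

### 2.1. Design specification

Each unit has variables $V=(U,Y,H)$ and an inclusion probability $\pi$, which may depend on unobserved design variables. Here $U\in\{1,\dots,K\}$ is the cell, $Y$ is the study variable, and $H$ is a possibly empty vector of auxiliary variables. For a sampled unit we observe $O=(d,V)$, where $d=1/\pi$. All variables are bounded.

**Assumption 1: Poisson sampling.** The population consists of a Poisson number of i.i.d. units, which are selected independently with probabilities $\pi$.

The sample $\{O_i\}$ is then a Poisson process with a finite intensity measure $\Lambda$, and the population has intensity $d\cdot\Lambda$. Let $n_k$ be the sample size in cell $k$ and $\lambda_k=En_k>0$. We write $E_k$ for expectation under the law of one sampled unit of cell $k$.

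### 2.2. Model specification

**Assumption 2: Visibility depends only on the cell.** For each $k$, $E_k[d\mid V]$ equals an unknown constant $a_k$.

Equivalently, $\nu=1/a_U$. The expected population size of cell $k$ is $N_k=\lambda_ka_k$, and its population mean is $m_k=E_kY$. Our target is the superpopulation total
$$
\tau=\sum_kN_km_k .
$$

**Assumption 3: Population level information.** For known vectors $z_1,\dots,z_K$ spanning $\mathbb R^q$ and a known $\gamma$,
$$
\sum_kN_kz_k=\gamma,\qquad E_kH=0\quad(k=1,\dots,K).
$$

Any $q$ from $0$ to $K$ is allowed. The first restriction covers known margins, known totals for groups of cells, and the moment constraints of CHR on functions of the cell. The second covers rates known cell by cell. Let $\mathcal M$ be the set of intensities satisfying Assumptions 2 and 3.

### 2.3. The reference law

We evaluate the bounds at an arbitrary $\Lambda^0\in\mathcal M$ **under which $d$ and $(Y,H)$ are independent within each cell**. Other members of $\mathcal M$ need not have this property. From now on, unprimed parameters refer to $\Lambda^0$ and primed ones to a general $\Lambda$. We write $E_0$ and $\operatorname{Var}_0$ for moments under $\Lambda^0$. Its neighborhoods are
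$$
\mathcal N_\delta=\{\Lambda\in\mathcal M:\ |d\Lambda/d\Lambda^0-1|\le\delta\}.
$$

Let $D_k=E_kd^2/a_k^2$ be Kish's design effect within cell $k$, and put
$$
c_k=a_kD_k,\qquad \mu_k=\frac{N_k}{c_k}=\frac{\lambda_k}{D_k},\qquad \eta_k=\lambda_k-\mu_k,\qquad x=\frac d{c_U}.
$$
Let $e=Y-m_U-b_U^TH$ be the residual from least squares regression of $Y$ on $(1,H)$ within cells, and let $\sigma_k^2=E_ke^2$. For the regression across cells, define
$$
S=\sum_kN_kc_kz_kz_k^T,\qquad \beta=S^{-1}\sum_kN_kc_kz_km_k,\qquad g_k=c_k(m_k-\beta^Tz_k).
$$
The *leverage* of cell $k$ is
$$
h_k=N_kc_k\,z_k^TS^{-1}z_k\in[0,1].
$$
The leverages sum to $q$. They all vanish if $q=0$, and they all equal one if every cell size is known. We write $\epsilon_k=1-h_k$.

## 3. Smoothed weights which incorporate the population level information

Let $\Pi_{kl}=1_{\{k=l\}}-N_kc_l\,z_k^TS^{-1}z_l$, so that $\Pi_{kk}=\epsilon_k$. Define
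$$
G_k(u,v)=\exp\{uN_kz_k^TS^{-1}\gamma\}\prod_i\bigl\{1+u\,\Pi_{kU_i}x_i+v\,1_{\{U_i=k\}}(1-x_i)\bigr\}.
$$
Every sampled unit in cell $k$ receives the weight
$$
w_k=c_k\int_0^{1/\epsilon_k}(\partial_uG_k)\bigl(-s,\ t_k(s)-1\bigr)\,ds,\qquad t_k(s)=(1-\epsilon_ks)^{1/\epsilon_k}. \tag{2}
$$
When $\epsilon_k=0$, the upper limit is infinite and $t_k(s)=e^{-s}$. The weights do not involve $Y$. Our estimator is
$$
\hat\tau_*=\beta^T\gamma+\sum_i d_i\,(m_{U_i}-\beta^Tz_{U_i})+\sum_i w_{U_i}e_i. \tag{3}
$$
The numbers $N_k,c_k,m_k,b_k$ in (2) and (3) act as working values. Errors in them cause no bias.

**Lemma 3.1.** *For any positive working values $N_k,c_k$, any $\Lambda\in\mathcal M$ and any bounded $f$,*
$$
E_\Lambda\Bigl[w_k\sum_{i:U_i=k}f(V_i)\Bigr]=N_k'\,E_k'f .
$$
*Consequently $\hat\tau_*$ is unbiased throughout $\mathcal M$, for any working $m_k$ and $b_k$.*

*Proof.* See Appendix.

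The weights simplify at the two extremes. If $h_k=0$, then $w_k$ is the average $\bar d_k$ of the observed weights in the cell. This is the fitted value from a Gamma regression on the cell indicators. If $h_k=1$, the cell size $N_k$ is known and
$$
w_k=N_k\int_0^1t^{N_k/c_k-1}\prod_{i:U_i=k}\Bigl\{t+(1-t)\frac{d_i}{c_k}\Bigr\}\,dt. \tag{4}
$$
This weight is positive. A unit alone in its cell receives $(N_k+d_i)/(1+N_k/c_k)$.

To interpret (4), suppose that all $d_i\le c_k$ and mark unit $i$ with probability $d_i/c_k$. The marked units form an equal probability sample of known expected size $N_k/c_k$. The unmarked units have an unknown sampling rate, so we count them instead. Formula (4) is the average, over markings, of
$$
\frac{N_k}{N_k/c_k+\text{number of unmarked units}} .
$$
At the optimal $c_k$ some of the ratios $d_i/c_k$ may exceed one. The polynomial (4) remains valid.

## 4. The finite sample bound

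Two benchmarks help in reading the bound. With the raw weights $d_i$ in the last sum of (3), cell $k$ contributes $D_kN_k^2\sigma_k^2/\lambda_k$ to the variance. With the true inverse visibilities $a_k$, as in the theorem of CHR, it contributes $N_k^2\sigma_k^2/\lambda_k$. The function $\Phi$ in (1) lies between these two factors.

**Lemma 4.1.** *Let $\mu=\lambda/D$, $\eta=\lambda-\mu$ and $\epsilon=1-h$.*

1. *Reading $(1-t^\epsilon)/\epsilon$ as $-\log t$ when $\epsilon=0$,*
$$
\Phi(\lambda,D,h)=D-(D-1)\lambda\int_0^1t^\epsilon\exp\Bigl\{-\mu\frac{1-t^\epsilon}{\epsilon}-\eta(1-t)\Bigr\}dt. \tag{5}
$$
2. *If $D>1$, then $1<\Phi<D$. The function $\Phi$ is nonincreasing in $h$, and*
$$
\Phi(\lambda,D,0)=1+(D-1)\frac{1-e^{-\lambda}}\lambda,\qquad \Phi(\lambda,D,1)=E\frac{\lambda}{\mu+B}.
$$
3. *As $\min(\lambda,D)\to\infty$, uniformly in $h$,*
$$
\Phi(\lambda,D,h)\sim1+De^{-\lambda}+(1-h)\frac D\lambda .
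$$

*Proof.* See Appendix.

Define
$$
\mathcal V=\sum_k\frac{N_k^2}{\lambda_k}\Bigl\{D_k\,(m_k-\beta^Tz_k)^2+\Phi(\lambda_k,D_k,h_k)\,\sigma_k^2\Bigr\}. \tag{6}
$$

**Theorem 4.2.** *Let Assumptions 1–3 hold and let $\Lambda^0$ be as in Section 2.3. Then $\operatorname{Var}_0\hat\tau_*=\mathcal V$. Every estimator which is unbiased on $\mathcal N_\delta$ for some $\delta>0$ has variance at least $\mathcal V$ at $\Lambda^0$. Equality holds only if it equals $\hat\tau_*$ almost surely under $\Lambda^0$.*

*Proof.* See Appendix.

There is no condition here on the number of cells, their sizes, or the number of restrictions. Since $1\le\Phi\le1+(D-1)/\lambda$, the within-cell variance for known visibilities is recovered when the cells are large. The between-cell term of (6) keeps the full design effect at every cell size.

## 5. Asymptotic properties: a bound for all estimators

We now let $K\to\infty$. The reference law, the number $q$ and the restrictions may all change with $K$.

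**Assumption 4: Bounded variables and small cells.** For a constant $R$ not depending on $K$, the reference law satisfies
$$
1\le d\le R,\qquad R^{-1}\le\lambda_k\le R,\qquad |Y|,\ |e|,\ |g_k|\le R .
$$

Multiplying all weights and $\gamma$ by a common constant only rescales the problem, so small sampling fractions are also covered.

**Theorem 5.1.** *Let Assumptions 1–4 hold and let $\Lambda^0$ be as in Section 2.3.*

1. *For every fixed $\delta>0$, with the infimum taken over all estimators,*
$$
\inf_{\hat\tau}\ \sup_{\Lambda\in\mathcal N_\delta}E_\Lambda\{\hat\tau-\tau(\Lambda)\}^2\ \ge\ \mathcal V-o(K).
$$
2. *There are $C,\delta_0>0$, depending only on $R$, such that for all $K$ and all $\delta\le\delta_0$,*
$$
\sup_{\Lambda\in\mathcal N_\delta}E_\Lambda\{\hat\tau_*-\tau(\Lambda)\}^2\ \le\ \mathcal V+C\delta K .
$$

*Proof.* See Appendix.

When the average of the $\sigma_k^2$ is bounded away from zero, $\mathcal V$ is of order $K$. The theorem then identifies the local minimax risk, including its constant. The lower bound uses only laws with independence within cells, so assuming that independence would not improve it.

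### 5.1. The case of few restrictions

**Corollary 5.2.** *Under the conditions of Theorem 5.1, let $q=o(K)$ and $\delta\le\delta_0$. Then (3) with $w_k=\bar d_k$ has maximal risk at most $\mathcal V+C\delta K+o(K)$ on $\mathcal N_\delta$.*

In this case simple averaging cannot be improved. A fraction $(1-e^{-\lambda})/\lambda$ of the gain available with known visibilities is lost by every method.

### 5.2. The case where the cell sizes are known

Here an empirical likelihood constrained to reproduce the cell shares has no solution once a cell is empty. Under Assumption 4 this happens with probability tending to one. One could post-stratify the occupied cells and use the working mean in the others. The resulting bias is
$$
-\sum_kN_ke^{-\lambda_k'}(m_k'-m_k).
$$
The maximal risk is therefore of order $K^2$ if the $\sigma_k$ are bounded away from zero. The weights (4) remove this bias exactly.

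By Lemma 4.1, for fixed $y$ and $D\to\infty$,
$$
\Phi(\log D+y,\,D,\,1)\to1+e^{-y},\qquad \Phi(\log D+y,\,D,\,0)\sim \frac{D}{\log D}.
$$
Thus, for large $D$, known cell sizes make $\Phi\to1$ exactly when $\lambda-\log D\to\infty$. Without them, this happens exactly when $\lambda/D\to\infty$. The difference is visible at moderate values. At $\lambda=D=5$, the best factor is $1.79$ for $h=0$ and $1.23$ for $h=1$.

The working values may be estimated when many cells share them.

**Corollary 5.3.** *Under the conditions of Theorem 5.1, suppose that all cell sizes are known, $H$ is absent, and $c_k=c$, $m_k=m$ for all $k$. There is an unbiased estimator which does not use $c$ or $m$ and has maximal risk at most $\mathcal V+C\delta K+o(K)$ on $\mathcal N_\delta$, for each $\delta\le\delta_0$.*

## 6. Discussion

With known visibilities, smoothing removes the whole within-cell design effect. With unknown visibilities and small cells, the factor $\Phi$ remains. Any further reduction in local minimax risk must come from additional assumptions or information, such as a parametric weight model linking different cells.

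Population level information plays two roles in (6). It explains variation between cells, as in ordinary calibration. It also tells us about the visibilities, because $a_k=N_k/\lambda_k$, and so reduces variation within cells. The second role vanishes to first order when the number of constraints is fixed. When all cell sizes are known, it lowers the required sample size per cell from the scale $D$ to the scale $\log D$.

Our results concern totals under Poisson sampling. We have not treated nonlinear estimating equations, dependent selection, or rates known only after pooling cells. Outside Corollary 5.3, attainment is local and needs approximately correct working values. The lower bound holds even for an analyst who is given the reference law.

## Appendix A. Proofs

### Preliminaries

Write $\Lambda f=\int f\,d\Lambda$. For bounded complex $\ell$, let
$$
\mathcal E(\ell)=e^{-\Lambda^0\ell}\prod_i\{1+\ell(O_i)\}.
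$$
We use three standard facts about Poisson processes (Last and Penrose, 2017).

**(P1)** For bounded $\ell$ and $f$,
$$
E_\Lambda\prod_i\{1+\ell(O_i)\}=e^{\Lambda\ell},\qquad E_\Lambda\Bigl[\prod_i\{1+\ell(O_i)\}\sum_if(O_i)\Bigr]=e^{\Lambda\ell}\,\Lambda\{f(1+\ell)\}.
$$

**(P2)** Let $r,r',r''$ be bounded above and away from zero. The law $P_r$ with intensity $r\Lambda^0$ has density $\mathcal E(r-1)$ with respect to the reference law, and
$$
E_r\Bigl[\frac{dP_{r'}}{dP_r}\frac{dP_{r''}}{dP_r}\Bigr]=\exp\Lambda^0\Bigl\{\frac{(r'-r)(r''-r)}r\Bigr\}.
$$

**(P3)** Let $\nabla_oF$ be the change in a square integrable statistic $F$ when the point $o$ is added. Then
$$
\operatorname{Var}_\Lambda F=\sum_{j\ge1}\frac1{j!}\int\bigl(E_\Lambda\nabla_{o_1}\cdots\nabla_{o_j}F\bigr)^2\,d\Lambda^j .
$$

The products below and their parameter derivatives are locally bounded by a constant raised to one plus the sample size. We may therefore differentiate their expectations against any square integrable statistic.

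The matrix with entries $\Pi_{kl}(\mu_l/\mu_k)^{1/2}$ is the identity minus the hat matrix of the vectors $(N_kc_k)^{1/2}z_k$. It is thus an orthogonal projection. Hence, for vectors $f_k$ in any Hilbert space,
$$
\sum_l\mu_l\Pi_{kl}^2=\epsilon_k\mu_k,\qquad \sum_l\mu_l\Bigl\|\sum_k\Pi_{kl}f_k\Bigr\|^2\le\sum_k\mu_k\|f_k\|^2. \tag{7}
$$
In particular, $\epsilon_k=0$ implies $\Pi_{kl}=0$ for all $l$. The definitions also give
$$
\sum_lN_l\Pi_{kl}z_l=0,\qquad\sum_lN_lg_lz_l=0. \tag{8}
$$
By the choice of $c_k$,
$$
\lambda_kE_kx^2=\mu_k,\qquad E_k\{x(1-x)\}=0,\qquad\lambda_kE_k(1-x)^2=\eta_k. \tag{9}
$$

For $\vartheta=(y,v,\xi)\in(\mathbb R^K)^3$, define
$$
r_\vartheta=\{1+y_Ux+v_U(1-x)\}(1+\xi_Ue).
$$
Let $\Theta$ consist of the $\vartheta$ with $\sum_lN_ly_lz_l=0$ and all coordinates smaller than $\delta_1$ in absolute value. Choose $\delta_1$ so that both factors lie in $[1/2,3/2]$ and $|r_\vartheta-1|\le\delta$. Under Assumption 4, $\delta_1$ depends only on $\delta$ and $R$.

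For $\vartheta\in\Theta$, the intensity $r_\vartheta\Lambda^0$ retains independence within cells. It retains $E_kH=0$, since $E_k(eH)=0$. By (9), its cell sizes are $N_l(1+y_l)$. It therefore belongs to $\mathcal N_\delta$, and
$$
\tau(\vartheta)=\sum_lN_l(1+y_l)(m_l+\xi_l\sigma_l^2). \tag{10}
$$

Finally, for scalars $u,v,\xi$, define $\ell_k(u,v,\xi)$ by
$$
1+\ell_k=\{1+u\Pi_{kU}x+v1_{\{U=k\}}(1-x)\}(1+\xi1_{\{U=k\}}e),
$$
and put $L_k(u,v)=\mathcal E\{\ell_k(u,v,0)\}$. Then
$$
\mathcal E(\ell_k)=L_k(u,v)\prod_{i:U_i=k}(1+\xi e_i),\qquad G_k(u,v)=e^{u\mu_k+v\eta_k}L_k(u,v). \tag{11}
$$
By (8), for small real arguments $\mathcal E(\ell_k)$ is the likelihood ratio of a point of $\Theta$. We write
$$
T_k=w_k\sum_{i:U_i=k}e_i,\qquad \mathcal V_1=\sum_k\mu_kg_k^2 .
$$
Thus $\mathcal V_1$ is the between-cell part of (6), and $\hat\tau_*=\beta^T\gamma+\sum_ig_{U_i}x_i+\sum_kT_k$.

### Proof of Lemma 3.1

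Put $\mu_l'=N_l'/c_l$ and $\eta_l'=\lambda_l'-\mu_l'$, using the working $c_l$. Assumption 3 gives
$$
N_kz_k^TS^{-1}\gamma+\sum_l\Pi_{kl}\mu_l'=\mu_k'. \tag{12}
$$
Drop the subscript $k$ from the scalar parameters. By (P1), (12) and Assumption 2,
$$
E_\Lambda\Bigl[G_k(u,v)\sum_{i:U_i=k}f(V_i)\Bigr]=\{(1+\epsilon u)\mu'+(1+v)\eta'\}\,e^{u\mu'+v\eta'}E_k'f .
$$
The $u$-derivative of the right side at $(-s,t(s)-1)$ is $-\mu'A'(s)E_k'f$, where
$$
A(s)=(1-\epsilon s)\exp\{-s\mu'-(1-t(s))\eta'\}.
$$
We have $A(0)=1$, and $A$ tends to zero at the upper limit of (2). Integration gives $c_k\mu'E_k'f=N_k'E_k'f$.

The interchange of integrals is immediate if $\epsilon>0$. If $\epsilon=0$, (12) shows that $G_k$ contains the integrable factor $e^{-s\mu'}$.

Finally, the first two terms of (3) have mean $\sum_kN_k'm_k$, and the last has mean $\sum_kN_k'(m_k'-m_k)$. ∎

### Proof of Lemma 4.1

Let $\varphi=E\{W^2/(W+B)\}$, so that $\Phi=D\varphi/\mu$. Then
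$$
\varphi=\mu-E\frac{WB}{W+B}=\mu-\int_0^1E[Wt^W]\,E[Bt^{B-1}]\,dt .
$$
The two factors are $\mu t^\epsilon e^{-\mu(1-t^\epsilon)/\epsilon}$ and $\eta e^{-\eta(1-t)}$. This proves (5), the continuity of $\Phi$, and $\Phi<D$ for $D>1$. The endpoint formulas follow from (5) and (1).

The Cauchy–Schwarz inequality gives $\varphi\ge\mu^2/\lambda$, strictly if $\eta>0$. For a unit rate Poisson process $Q$, the process $Q(s)/s$ is a reverse martingale. Thus $W$ increases in convex order with $\epsilon$. Since $w^2/(w+b)$ is convex in $w$, $\Phi$ is nonincreasing in $h$.

For part 3, let $W^+=W+\epsilon$. Size biasing gives
$$
\Phi=D\,E\frac{W^+}{W^++B}=De^{-\eta}+D\,E\Bigl[\frac{W^+}{W^++B};B\ge1\Bigr].
$$
The last fraction lies between $W^+/B-(W^+/B)^2$ and $W^+/B$. Also,
$$
EW^+=\mu+\epsilon,\qquad E(W^+)^2\le2(\mu+\epsilon)^2,\qquad E[B^{-j};B\ge1]\sim\eta^{-j}\quad(j=1,2).
$$
Since $\eta\sim\lambda$ and $(\mu+\epsilon)/\eta\to0$, the second term is asymptotic to $1+\epsilon D/\lambda$.

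If $\lambda\le\sqrt D$, the first term is asymptotic to $De^{-\lambda}$. Otherwise both it and $De^{-\lambda}$ tend to zero. ∎

### Proof of Theorem 4.2

Under $\Lambda^0$, the $e_i$ are independent with mean zero given all the pairs $(U_i,d_i)$. Thus
$$
\operatorname{Var}_0\hat\tau_*=\mathcal V_1+\sum_k\sigma_k^2E_0[n_kw_k^2].
$$
Lemma 3.1 with $f=1$ gives
$$
E_0[n_kw_kL_k(u,v)]=N_k(1+\epsilon_ku)
$$
for small real $(u,v)$. Both sides are entire, so the identity holds everywhere. Substitute (2) and (11) for one factor $w_k$, and drop subscripts:
$$
E_0[nw^2]=cN\int_0^{1/\epsilon}\{\epsilon+\mu(1-\epsilon s)\}\,e^{-\mu s-\eta(1-t(s))}\,ds .
$$
Adding $\eta t(s)$ inside the braces turns the integrand into $-A'(s)$, whose integral is one. Hence
$$
E_0[nw^2]=cN\Bigl\{1-\eta\int_0^{1/\epsilon}t(s)e^{-\mu s-\eta(1-t(s))}ds\Bigr\}=\frac{N^2}\lambda\,\Phi .
$$
The last step uses the substitution $t=t(s)$ and (5). This proves the variance formula.

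Let another unbiased estimator have finite variance at $\Lambda^0$, and let $Z$ be its difference from $\hat\tau_*$. Then $E_0[Z\mathcal E(r_\vartheta-1)]=0$ on $\Theta$. Differentiating in the direction $y=g$, which (8) allows, shows that $Z$ is uncorrelated with $\sum_ig_{U_i}x_i$.

Differentiating (11) in $\xi$ gives
$$
E_0\Bigl[ZL_k(u,v)\sum_{i:U_i=k}e_i\Bigr]=0
$$
near the origin, and hence for all $(u,v)$. By (2), $E_0[ZT_k]=0$. Therefore $\operatorname{Var}_0(\hat\tau_*+Z)=\mathcal V+E_0Z^2$. ∎

### Proof of Theorem 5.1, part 1

Let $\hat\tau$ have maximal risk $\mathcal R$ on $\mathcal N_\delta$. We may assume $\mathcal R\le\mathcal V=O(K)$. Put $M(\vartheta)=E_\vartheta\hat\tau$. The Fisher information for each $\xi_k$ is bounded, so on $\Theta$,
$$
|M-\tau|\le C\sqrt K,\qquad|\partial_{\xi_k}M|\le C\sqrt K. \tag{13}
$$
Fix $\kappa>0$. Constants below may depend on $\kappa$, $\delta$ and $R$.

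*Step 1: approximation in one cell.* By (P1), (7) and (9), $E_0[n_kL_k(u,v)L_k(u',v')]$ equals
$$
\Gamma(u,v;u',v')=\{(1+\epsilon u)(1+\epsilon u')\mu+(1+v)(1+v')\eta\}\,e^{\epsilon\mu uu'+\eta vv'},
$$
evaluated at $(\mu_k,\eta_k,\epsilon_k)$. These triples lie in the compact set
$$
\mathcal C=[R^{-2},R]\times[0,R]\times[0,1].
$$

We claim that there are $J$ and $C$ with the following property. Let $\rho>0$ be sufficiently small, and let $(u^j,v^j)$ enumerate the grid $\rho\{-J,\dots,J\}^2$. At each point of $\mathcal C$ there are real coefficients $|\chi_j|\le C\rho^{-J}$ such that
$$
2\mu\sum_j\chi_j(1+\epsilon u^j)-\sum_{j,j'}\chi_j\chi_{j'}\Gamma(u^j,v^j;u^{j'},v^{j'})\ge\varphi-\kappa. \tag{14}
$$

To prove this, put
$$
\mathsf L(u,v)=(1+\epsilon u)^{W/\epsilon}(1+v)^Be^{-u\mu-v\eta},
$$
reading the first factor as $e^{u\mu}$ if $\epsilon=0$. Then
$$
E[W\mathsf L(u,v)]=\mu(1+\epsilon u),\qquad E[(W+B)\mathsf L(u,v)\mathsf L(u',v')]=\Gamma .
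$$
Let $\mathcal D$ be a finite linear combination of partial derivatives at the origin, including order zero. Let $\mathcal D'$ be the same operator in $(u',v')$. The variables $\mathcal D\mathsf L$ range over all polynomials in $(W,B)$, and
$$
2\mathcal D\{\mu(1+\epsilon u)\}-\mathcal D\mathcal D'\Gamma=\varphi-E\Bigl[(W+B)\Bigl(\mathcal D\mathsf L-\frac W{W+B}\Bigr)^2\Bigr].
$$
The law of $(W,B)$ weighted by $W+B$ has exponential moments, so polynomials are dense in its $L^2$ space. At each point of $\mathcal C$, some $\mathcal D$ therefore makes the left side exceed $\varphi-\kappa/2$.

By continuity and compactness, finitely many operators suffice for all of $\mathcal C$. Let $J$ bound their orders. Replace their derivatives by finite differences of step $\rho$. The resulting error tends to zero uniformly on $\mathcal C$, which proves (14).

Write $\chi_{kj}$ and $\Gamma_k(j,j')$ for the quantities belonging to cell $k$.

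*Step 2: random parameters.* Take
$$
\rho=1/\log K,\qquad p=K^{-1/6},\qquad t_0=K^{-1/3}.
$$
Then $|\chi_{kj}|\le C(\log K)^J$. Let $\omega_1,\dots,\omega_K$ be independent. Each equals any given grid index with probability $p$, and equals an extra symbol $*$ otherwise. Set $u^*=v^*=\chi_{k*}=0$. Let $t$ be independent and uniform on $[0,t_0]$, and write $\mathbb E$ for the average over $(\omega,t)$.

Define $\vartheta(\omega,t)$ by
$$
y_l=tg_l+\sum_ku^{\omega_k}\Pi_{kl},\qquad v_l=v^{\omega_l},\qquad\xi_l=\frac{t\,c_l\chi_{l\omega_l}}p .
$$
By (8), this satisfies the linear restriction defining $\Theta$. The grid is symmetric, so $\mathbb Eu^{\omega_k}=0$. The rows and columns of $\Pi$ have bounded sums of squares. Hence
$$
\mathbb E(|y_l|+|v_l|)\le CK^{-1/12}. \tag{15}
$$

Call $\omega$ *good* if $\max_l|\sum_ku^{\omega_k}\Pi_{kl}|\le\delta_1/2$. By Hoeffding's inequality, the probability that $\omega$ is not good is at most $2K\exp\{-(\log K)^2/C\}$. This is smaller than any power of $1/K$.

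Let $\omega^{kj}$ be $\omega$ with its $k$th entry replaced by $j$. For large $K$ and good $\omega$, the point $\vartheta(\omega,t)$ and all the points $\vartheta(\omega^{kj},t)$ lie in $\Theta$.

*Step 3: the mean of the estimator follows the target.* Integration over $t$ and (13) give
$$
\mathbb E\Bigl[1_{\rm good}\frac d{dt}(M-\tau)\Bigr]=O(\sqrt K/t_0)=o(K).
$$
Now differentiate (10). The derivative is bounded by a power of $K$, so the indicator can be dropped from its average at a negligible cost. By (8), $\sum_lN_lg_lm_l=\mathcal V_1$. Using the independence of the $\omega_k$ and $\mathbb Eu^{\omega_k}=0$, we obtain
$$
\mathbb E\Bigl[1_{\rm good}\frac{dM}{dt}\Bigr]=\mathcal V_1+\sum_kc_k^2\sigma_k^2\mu_k\sum_j\chi_{kj}(1+\epsilon_ku^j)+o(K). \tag{16}
$$
The omitted terms containing $t$ are $O\{Kt_0(\log K)^J\}$.

*Step 4: the derivative as a covariance.* Let $\partial_g$ denote differentiation in the direction $y=g$. The chain rule gives
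$$
\frac{dM}{dt}=\partial_gM+p^{-1}\sum_kc_k\chi_{k\omega_k}\partial_{\xi_k}M .
$$
For any bounded $F$,
$$
\mathbb E[p^{-1}\chi_{k\omega_k}F(\omega,t)]=\sum_j\chi_{kj}\mathbb EF(\omega^{kj},t).
$$
Apply this to $F=1_{\rm good}\partial_{\xi_k}M$. The probability that $\omega^{kj}$ is not good is at most $p^{-1}$ times that for $\omega$. By (13), we may therefore replace the indicator for $\omega^{kj}$ by the indicator for $\omega$, at a total cost of $o(1)$. Thus
$$
\mathbb E\Bigl[1_{\rm good}\frac{dM}{dt}\Bigr]=\mathbb E\Bigl[1_{\rm good}\operatorname{Cov}_\vartheta\Bigl(\hat\tau,\ Z_0+\sum_kZ_k\Bigr)\Bigr]+o(1). \tag{17}
$$
Here $\vartheta=\vartheta(\omega,t)$, $Z_0$ is the score at $\vartheta$ in the direction $y=g$, and
$$
Z_k=c_k\sum_j\chi_{kj}\,\frac{\partial}{\partial\xi_k'}\frac{dP_{\vartheta'}}{dP_\vartheta}\bigg|_{\vartheta'=\vartheta(\omega^{kj},t)} .
$$

The score $Z_0$ is a function of the pairs $(U_i,d_i)$. Each likelihood ratio in $Z_k$ is a function of these pairs multiplied by
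$$
\prod_{i:U_i=k}\frac{1+\xi_k'e_i}{1+\xi_ke_i}.
$$
Given the pairs, this product has mean one for every $\xi_k'$. Products belonging to different cells are conditionally independent. Hence $Z_0,Z_1,\dots,Z_K$ have mean zero and are orthogonal under $P_\vartheta$.

*Step 5: second moments.* By (9),
$$
E_\vartheta Z_0^2=\sum_lg_l^2\lambda_lE_l\frac{x^2}{1+y_lx+v_l(1-x)}=\mathcal V_1+O\Bigl(\sum_l(|y_l|+|v_l|)\Bigr).
$$

To evaluate $E_\vartheta Z_k^2$, apply (P2) with $\vartheta'=\vartheta(\omega^{kj},t)$ and $\vartheta''=\vartheta(\omega^{kj'},t)$. Then differentiate in $\xi_k'$ and $\xi_k''$. A cell $l\ne k$ contributes
$$
(u^j-u^{\omega_k})(u^{j'}-u^{\omega_k})\,\Pi_{kl}^2\,\{\mu_l+O(|y_l|+|v_l|)\}
$$
to the exponent, and this contribution does not depend on $\xi_k'$ or $\xi_k''$. Cell $k$ contributes a smooth function of the $k$th coordinates of $\vartheta,\vartheta',\vartheta''$, with uniformly bounded derivatives up to order three.

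If $t=0$ and all entries of $\omega$ equal $*$, the mixed derivative is $\sigma_k^2\Gamma_k(j,j')$ by (11). In general it differs from this value by at most $C\Delta_k$, where
$$
\Delta_k=1_{\{\omega_k\ne*\}}+|y_k|+\sum_l\Pi_{kl}^2(|y_l|+|v_l|)+\frac{t_0(\log K)^J}p .
$$
By (15), $\mathbb E\Delta_k=O(K^{-1/12})$ uniformly in $k$. The coefficients $\chi_{kj}$ are bounded by powers of $\log K$. Therefore
$$
\mathbb E\Bigl[1_{\rm good}E_\vartheta\Bigl(Z_0+\sum_kZ_k\Bigr)^2\Bigr]\le\mathcal V_1+\sum_kc_k^2\sigma_k^2\sum_{j,j'}\chi_{kj}\chi_{kj'}\Gamma_k(j,j')+o(K). \tag{18}
$$

For any $Z$ we have $2\operatorname{Cov}_\vartheta(\hat\tau,Z)\le\mathcal R+E_\vartheta Z^2$. Combining this with (14) and (16)–(18) gives
$$
\mathcal R\ge\mathcal V_1+\sum_kc_k^2\sigma_k^2(\varphi_k-\kappa)-o(K).
$$
Since $c_k^2\varphi_k=N_k^2\Phi(\lambda_k,D_k,h_k)/\lambda_k$, the right side is at least $\mathcal V-R^4\kappa K-o(K)$. The remainder is uniform over the estimators considered, and $\kappa$ is arbitrary. ∎

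### Proof of Theorem 5.1, part 2

By Lemma 3.1, it suffices to bound the variance. Apply Cauchy's formula on unit circles to the derivatives in $u$ and $\xi$ in (2) and (11). This gives
$$
T_k=\int_0^\infty\operatorname*{avg}_{|\zeta_1|=|\zeta_2|=1}\alpha_k\,\mathcal E(\ell_k)\,ds,\qquad\ell_k=\ell_k(\zeta_1-s,\ t_k(s)-1,\ \zeta_2).
$$
The coefficients $\alpha_k$ are nonrandom, vanish when $\epsilon_ks>1$, and satisfy $|\alpha_k|\le Ce^{-\mu_ks}$.

Norms below are taken in $L^2$ of $\Lambda^0$ and its powers. When $\epsilon_ks\le1$, the function $\ell_k$ is $(\zeta_1-s)\Pi_{kU}x$ plus a uniformly bounded function supported on cell $k$. It is also uniformly bounded on that cell. By (7) and (12), for $\Lambda\in\mathcal N_\delta$,
$$
\|\ell_k\|^2\le\mu_ks+C,\qquad|(\Lambda-\Lambda^0)\ell_k|\le C\delta(1+s). \tag{19}
$$
Also by (7), for Hilbert space vectors $f_k$,
$$
\Bigl\|\sum_k\ell_k\otimes f_k\Bigr\|^2\le C(1+s)^2\sum_k\|f_k\|^2 .
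$$
Take $f_k=\tilde\alpha_k\ell_k^{\otimes(j-1)}$, for any scalars $\tilde\alpha_k$ vanishing when $\epsilon_ks>1$. Summing over $j$ gives
$$
\sum_{j\ge1}\frac{(3/2)^j}{j!}\Bigl\|\sum_k\tilde\alpha_k\ell_k^{\otimes j}\Bigr\|^2\le C(1+s)^2\sum_k|\tilde\alpha_k|^2e^{3\mu_ks/2}. \tag{20}
$$

The kernels of $\hat\tau_*$ in (P3) are
$$
F_j(\Lambda)=1_{\{j=1\}}\,g_Ux+\int_0^\infty\operatorname{avg}\sum_k\alpha_k\,e^{(\Lambda-\Lambda^0)\ell_k}\,\ell_k^{\otimes j}\,ds .
$$
Put $\|F\|_\delta^2=\sum_{j\ge1}(1+\delta)^j\|F_j\|^2/j!$. Then
$$
\operatorname{Var}_\Lambda\hat\tau_*\le\|F(\Lambda)\|_\delta^2,\qquad \|F(\Lambda^0)\|_0^2=\mathcal V .
$$

Apply Minkowski's inequality and (20), first with $\tilde\alpha_k=\alpha_k$ and then with $\tilde\alpha_k=\alpha_k\{e^{(\Lambda-\Lambda^0)\ell_k}-1\}$. Since $\mu_k\ge R^{-2}$, (19) makes the integrands decay exponentially in $s$ when $\delta\le\delta_0$, for a small $\delta_0\le1/2$. We obtain
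$$
\|F(\Lambda^0)\|_{1/2}\le C\sqrt K,\qquad\|F(\Lambda)-F(\Lambda^0)\|_{1/2}\le C\delta\sqrt K .
$$
By convexity in $\delta$,
$$
\|F(\Lambda^0)\|_\delta^2\le\mathcal V+2\delta\|F(\Lambda^0)\|_{1/2}^2 .
$$
The triangle inequality now gives $\operatorname{Var}_\Lambda\hat\tau_*\le\mathcal V+C\delta K$. ∎

### Proof of Corollary 5.2

The preceding proof uses no property of $g$ except boundedness. Apply it with the weights constructed for $q=0$, which are $\bar d_k$. The maximal risk is at most $C\delta K$ plus the value of (6) with every $h_k$ replaced by zero. This value differs from $\mathcal V$ by $o(K)$, since $\sum_kh_k=o(K)$ and $\Phi$ is uniformly continuous on compact sets. ∎

### Proof of Corollary 5.3

From the first $\lceil\sqrt K\rceil$ cells compute
$$
\tilde c=\frac{\sum d_i^2}{\sum d_i},\qquad \tilde m=\frac{\sum d_iY_i}{\sum d_i},
$$
clipped to $[1,R]$ and $[-R,R]$. Use the values $1$ and $0$ if these cells are empty. Estimate the total of these cells by $\sum d_iY_i$. In each remaining cell use
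$$
N_k\tilde m+w_k\sum_{i:U_i=k}(Y_i-\tilde m),
$$
with $\tilde c$ in (4). By Lemma 3.1, these terms are unbiased given the first cells. They are also conditionally independent.

Uniformly on $\mathcal N_\delta$,
$$
E\{(\tilde c-c)^2+(\tilde m-m)^2\}\le C(\delta^2+K^{-1/2}).
$$
By (4), each cell's term is Lipschitz in $(\tilde c,\tilde m)$ with constant at most $C^{1+n_k}$. The mean squared difference from $\hat\tau_*$ is therefore at most $C(\delta^2K+\sqrt K)$. Theorem 5.1 and the triangle inequality complete the proof. ∎
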